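# Optimal Marital Cycles: When Couples Do Best by Never Settling Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathematical models of marriage usually judge a couple by the equilibrium that it reaches. Henson, Kot, and Tung derived marital interaction styles from an optimal-control problem in which each spouse chooses, at an emotional cost, how strongly to respond to the other. We ask whether an optimal marriage reaches an equilibrium at all. We assume that every constant choice of responses is stable, and we allow any smooth cost $c$ with $c''>0$. We show that steady states are optimal in the long run for every couple if and only if $uc'(u)$ is nondecreasing over the allowed responses. The quadratic cost of the original model fails this test below half of the natural interaction level. For some couples, a periodic strategy then beats every steady state and every pair of Lipschitz influence functions. This can happen to spouses who differ only in disposition. An optimal cycle requires a spouse who bears a cost to withdraw below half of the natural level, and the fraction one half cannot be lowered.

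## 1 Introduction

Researchers have long used dynamical systems to study love. Strogatz [16] described a Romeo and a Juliet whose feelings oscillate because they respond to each other with opposite signs. Feichtinger, Jørgensen, and Novak [7] found a limit cycle, for specific functions and parameters, in an optimal-control model that treats Petrarch as a rational addict.

Models of marriage have instead centered on equilibria. Gottman [8] identified the validating, conflict-avoiding, and volatile interaction styles. Cook et al. [5] represented a style by an *influence function*, which gives the effect of one spouse's mood on the other. Tung [18] wrote their model in continuous time.

Henson, Kot, and Tung [10] (see also [9]) let the spouses choose their responses so as to maximize a shared payoff. They recovered the conflict-avoiding style when emotional costs vanish and the validating style when these costs dominate. They also asked whether the style depends on the length of the conversation, but their simulations were unreliable over long horizons. The long-run behavior at intermediate costs was left open.

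In this paper, we ask whether an optimal couple settles down. There are good reasons to expect so. The system is planar and cooperative, the payoff is concave in the controls, and no pair of influence functions can produce a closed orbit. Nevertheless, the answer depends on the shape of the cost. When constant responses are stable and the cost is smooth with $c''>0$, steady states are optimal for all couples exactly when the cost is convex in the *logarithm* of the response (Theorem 4). In the model of [10], this gives a sharp threshold at half of the natural interaction level (Corollaries 1 and 2). It also gives couples for whom no interaction style, in the sense of a Lipschitz influence function, is optimal.

Our question belongs to the theory of periodic control. Artstein and Bright [2] showed that periodic solutions, possibly with relaxed controls, suffice for planar long-run problems; see also [4]. Their theorem does not say when the solution is constant. The frequency test of Bittanti, Fronza, and Guardabassi [3] and the gain-of-entrainment expansions of Katz et al. [11] are local. Global results in favor of constant controls are known for positive systems with *diagonal* control [6] and for the ribosome flow model [13]. Convexity in the logarithm is also familiar from the static design of positive systems [14]. Here the controls act off the diagonal, the states can change sign, and the static problem need not be concave. We know of no earlier necessary and sufficient condition in this setting.

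In section 2, we state the model. In section 3, we develop the long-run theory that we need. We prove the criterion in section 4 and apply it to the quadratic cost in section 5. In section 6, we discuss the meaning and the limits of the results.

## 2 Model

Throughout, $i\in\{1,2\}$ is one spouse and $j$ is the other. The positivity $x_i$ of spouse $i$ obeys

$$\dot x_i=f_i(x,u)=r_i(\bar x_i-x_i)+u_ix_j. \tag{1}$$

Here $r_i>0$ is a return rate and $\bar x_i$ is a natural disposition. We call spouse $i$ an *optimist* if $\bar x_i>0$ and a *pessimist* if $\bar x_i<0$. The response $u_i(t)$ is a measurable control with values in $U_i=[m_i,M_i]$, where $0\le m_i<M_i$.

The couple maximizes

$$J=\int_0^TF(x,u)\,dt,\qquad F=\sum_{i=1}^2w_i\Big[x_i-\frac{c(u_i)}{\epsilon}\Big], \tag{2}$$

where $w=(\alpha,1-\alpha)$, $0\le\alpha\le1$, and $\epsilon>0$. The cost $c$ is $C^2$, with $c''>0$ on $U_1$ and $U_2$. The *quadratic model* of [10] is the case

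$$m_i=0,\qquad c(u)=\tfrac12(u-u_0)^2,$$

in which $u_0$ is the natural interaction level.

We always assume that

$$M_1M_2<r_1r_2. \tag{3}$$

This says that every constant control has an asymptotically stable equilibrium.

A spouse with $w_i=0$ is an *altruist* and bears no cost. The conflict-avoiding rule for an altruist is

$$u_ix_j=\max_{v\in U_i}vx_j. \tag{4}$$

System (1) is cooperative. By the comparison theorem, adopting (4) while the other control is unchanged lowers neither state, and so does not lower $J$.

## 3 Method: Long-Run Optimal Control

The maximized Hamiltonian is convex in the state, so Arrow's concavity condition is not available. We work with the value function instead.

**Definition 1.** A *process* is a pair $(x,u)$ satisfying (1) and the control constraints. A *steady state* is a constant process, and a *cycle* is a periodic process, possibly constant. Let $\rho_{\rm st}$ be the largest value of $F$ at a steady state. Let $\rho\ge\rho_{\rm st}$ be the supremum of the time average $\langle F\rangle$ over cycles. A cycle is *optimal* if $\langle F\rangle=\rho$ and any altruist follows (4). Let $V_T(x)$ be the supremum of $J$ from the initial state $x$.

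Let $\Phi(t,s)$ be the transition matrix of

$$A(u)=\begin{bmatrix}-r_1&u_1\\u_2&-r_2\end{bmatrix}.$$

For $t\ge s$ we have, entry by entry,

$$e^{(t-s)A(0,0)}\le\Phi(t,s)\le e^{(t-s)A(M_1,M_2)}. \tag{5}$$

The right side decays exponentially by (3). Each periodic control therefore has a unique periodic response, which attracts all others.

Condition (3) also gives arbitrarily large $d_1,d_2$ with $M_id_j+r_i|\bar x_i|\le r_id_i$. The box $K=\{|x_i|\le d_i\}$ is forward invariant and contains every cycle. We fix such a box and take initial states in it. Constants $C$ do not depend on $T$ or on the process.

**Lemma 1.** *We have $|V_T-\rho T|\le C$ on $K$. There is a convex function $W$ on $\mathbb R^2$ such that every process satisfies*

$$\int_s^t(F-\rho)\,dt'+W(x(t))-W(x(s))\le0\qquad(s\le t). \tag{6}$$

*Every subgradient $p$ of $W$ satisfies*

$$\frac{w_i}{r_i}\le p_i\le\frac{w_ir_j+w_jM_j}{r_1r_2-M_1M_2}. \tag{7}$$

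*If every $V_T$ is supermodular, then so is $W$.*

*Proof.* For a fixed control, $J$ is affine in the initial state, with gradient $\int_0^T\Phi(t,0)^{\mathsf T}w\,dt$. By (5), the $i$th component of this gradient lies between $w_i(1-e^{-r_iT})/r_i$ and the upper bound in (7). Thus $V_T$ is convex and obeys the same slope bounds. In particular, moving the initial state within $K$ changes $J$ by at most $C$.

Extending a control on $[0,T]$ periodically now gives $V_T\le\rho T+C$. Conversely, averaging over the phase shows that each cycle has a window of length $T$ with payoff at least $\langle F\rangle T$. Hence $V_T\ge\rho T-C$.

By the Arzelà–Ascoli theorem, the functions $N^{-1}\int_0^N(V_T-\rho T)\,dT$ converge locally uniformly along some sequence $N\to\infty$. Their limit $W$ inherits convexity, the slope bounds, and supermodularity. Averaging the inequality

$$V_{T+t-s}(x(s))\ge\int_s^tF\,dt'+V_T(x(t))$$

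over $T$ gives (6). ∎

**Definition 2.** A process on $\mathbb R$ is *tight* if equality always holds in (6) and any altruist follows (4).

Every optimal cycle is tight. For $w_i>0$, define

$$\phi_i(q)=\operatorname*{argmax}_{v\in U_i}\Big[qv-\frac{w_i}{\epsilon}c(v)\Big],\qquad\Psi_i(p_i,y)=y\,\phi_i(p_iy).$$

The function $\phi_i$ is Lipschitz and nondecreasing. For $w_i=0$, put $\Psi_i(p_i,y)=\max_{v\in U_i}vy$. Finally, let

$$G_i(x,p)=r_i(\bar x_i-x_i)+\Psi_i(p_i,x_j).$$

**Lemma 2.** *The state of a tight process is $C^1$, and $\dot x(t)=G(x(t),p)$ for all $t$ and all $p\in\partial W(x(t))$. If $w_i>0$, then $u_i(t)=\phi_i(p_ix_j(t))$ for almost every $t$ and all such $p$.*

*Proof.* Applying (6) to a constant control over a short time gives

$$F(y,v)+p\cdot f(y,v)\le\rho$$

for all $y\in\mathbb R^2$, $v\in U_1\times U_2$, and $p\in\partial W(y)$.

Along a tight process, at almost every $t$, we have $\dot x=f$ and $\frac{d}{dt}W(x)=\rho-F$. For $p\in\partial W(x(t))$, the function $s\mapsto W(x(s))-p\cdot x(s)$ has a minimum at $t$, so $\frac{d}{dt}W(x)=p\cdot\dot x$. Thus $u(t)$ maximizes $F+p\cdot f$. This proves both formulas for almost every $t$.

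Now fix $t_0$ and $p\in\partial W(x(t_0))$. For $t\le t_0$, define the adjoint variable

$$\lambda(t)=\Phi(t_0,t)^{\mathsf T}p+\int_t^{t_0}\Phi(s,t)^{\mathsf T}w\,ds.$$

Use the same control on $[t,t_0]$, but start from $x(t)+\xi$. Inequality (6) and tightness give

$$W(x(t)+\xi)\ge W(x(t))+\lambda(t)\cdot\xi,$$

so $\lambda(t)\in\partial W(x(t))$. Hence $\dot x=G(x,\lambda)$ almost everywhere before $t_0$, and the right side is continuous. Since $t_0$ is arbitrary, $x$ is $C^1$ and $\dot x(t_0)=G(x(t_0),p)$. ∎

The next theorem explains what the inequality $\rho>\rho_{\rm st}$ means for the couple.

**Theorem 1.**

*(a) An optimal cycle exists.*

*(b) Every process satisfies $J\le\rho_{\rm st}T+C\int_0^T|\dot x|\,dt$.*

*(c) If a process satisfies $u_ix_j=I_i(x_j)$ for $i=1,2$ and all $t\ge0$, with locally Lipschitz influence functions $I_i$, then $\limsup_{T\to\infty}J/T\le\rho_{\rm st}$.*

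Suppose that $\rho>\rho_{\rm st}$. Then every optimal cycle has a nonconstant state. By (b) and Lemma 1, the total mood variation of every optimal solution on $[0,T]$ grows linearly with $T$. By (c), every pair of such influence functions loses an amount that grows linearly with $T$.

*Proof.* Part (a) is a version of the theorem in [2]. We prove it in Appendix A.

For (b), the equilibrium of a constant control $u$ is $x-A(u)^{-1}f(x,u)$, for any $x$. Hence $F(x,u)\le\rho_{\rm st}+C|f(x,u)|$.

For (c), the state follows an autonomous planar flow. On a nonconstant closed orbit, multiply the first equation by $\dot x_2$ and the second by $\dot x_1$, subtract, and integrate. We obtain

$$(r_1+r_2)\oint x_1\,dx_2=\oint I_1(x_2)\,dx_2-\oint I_2(x_1)\,dx_1=0.$$

This is impossible, since the orbit encloses positive area (Bendixson's criterion). By Poincaré–Bendixson theory, all recurrent points are therefore equilibria. Every weak limit of the time averages of a bounded orbit is an invariant measure, and Poincaré recurrence places it on the equilibria. Thus $T^{-1}\int_0^T|\dot x|\,dt\to0$, and (b) applies. ∎

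## 4 Analysis

There are two cases, depending on the sign of $(uc')'=c'+uc''$. For $u>0$, this is the sign of the second derivative of $c$ with respect to $\log u$.

### 4.1 Case: $uc'(u)$ is nondecreasing

**Theorem 2.** *Suppose that $uc'(u)$ is nondecreasing on $U_i$ whenever $w_i>0$. Then every optimal cycle has a constant state, and $\rho=\rho_{\rm st}$.*

*Proof.* In Appendix B, we show that every $V_T$ is supermodular. So is $W$, and its right derivative $\partial_1^+W$ is therefore nondecreasing in $x_2$.

The function $\Psi_1(p_1,y)$ is nondecreasing in $p_1$, whatever the sign of $y$. It is also nondecreasing in $y$. This is clear for an altruist. Otherwise, put $u=\phi_1(p_1y)$. Where $u$ is interior to $U_1$, the relation $p_1y=w_1c'(u)/\epsilon$ gives

$$\frac{\partial\Psi_1}{\partial y}=u+\frac{c'(u)}{c''(u)}\ge0. \tag{8}$$

Where $u$ rests at an endpoint, the derivative is $u\ge0$.

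Some subgradient of $W$ has first component $\partial_1^+W$. By Lemma 2, an optimal cycle thus satisfies $\dot x_1=X_1(x_1,x_2)$, where

$$X_1(x)=r_1(\bar x_1-x_1)+\Psi_1\big(\partial_1^+W(x),x_2\big)$$

is Borel and nondecreasing in $x_2$. Define the bounded Borel function

$$\theta(a)=\inf\big(\{b\in[-d_2,d_2]:X_1(a,b)>0\}\cup\{d_2\}\big).$$

Then $(x_2-\theta(x_1))\dot x_1\ge0$ along the cycle. For any locally bounded Borel function $g$, the integral of $g(x_1)\dot x_1$ over a period is zero. Therefore

$$\oint x_2\,dx_1=\oint\big(x_2-\theta(x_1)\big)\,dx_1\ge0.$$

Exchanging the spouses gives $\oint x_1\,dx_2\ge0$. The two integrals add up to $\oint d(x_1x_2)=0$, so both vanish.

It follows that $x_2=\theta(x_1)$ at almost every time at which $\dot x_1\ne0$. With $g(a)=X_1(a,\theta(a))$, we get $\dot x_1^2=g(x_1)\dot x_1$ almost everywhere. Integrating shows that $x_1$ is constant, and the same argument applies to $x_2$. Theorem 1(a) and (b) now give $\rho=\rho_{\rm st}$. ∎

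### 4.2 Case: $uc'(u)$ decreases somewhere

**Theorem 3.** *Fix $c$, $\epsilon$, $U_1$, and $U_2$, and let $\alpha=1$. Suppose that $c'(\ell)+\ell c''(\ell)<0$ at an interior point $\ell$ of $U_1$, and let $\eta>0$. Then there are rates satisfying (3) and dispositions $\bar x_1>0>\bar x_2$ such that*

*(a) $\rho>\rho_{\rm st}$;*

*(b) on every optimal cycle, $|u_1-\ell|<\eta$ almost everywhere;*

*(c) on every optimal cycle, $x_1$ takes both signs.*

*Conclusion (a) persists under small changes of $r_i$, $\bar x_i$, $\epsilon$, and $\alpha\in[0,1]$.*

*Proof.* Absorb $\epsilon$ into $c$. The hypothesis implies that $\bar y=-c'(\ell)$ is positive. Put

$$\kappa=\frac1{r_1r_2},\qquad\tau=\frac{r_2}{r_1},\qquad\bar x_2=-r_1\bar y,\qquad y=-\frac{x_2}{r_1},\qquad\nu=\kappa u_2.$$

With time measured in units of $1/r_2$, the problem becomes

$$\tau\dot x_1=\bar x_1-x_1-u_1y,\qquad\dot y=\bar y-y-\nu x_1,\qquad F=x_1-c(u_1). \tag{9}$$

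The control $\nu$ ranges from $\nu_0=\kappa m_2$ to $\nu_1=\kappa M_2$. We first choose $\kappa$ small, then $\bar x_1$, and finally $\tau$. All $O(\kappa)$ bounds below are uniform in $\tau$.

**Step 1: Two best steady states.** For constant controls $(u_1,\nu)=(v,\nu)$, the equilibrium is

$$x_1=\frac{\bar x_1-v\bar y}{1-\nu v},\qquad y=\frac{\bar y-\nu\bar x_1}{1-\nu v}.$$

For $(\nu,\bar x_1)$ near $(0,\ell\bar y)$, the payoff $x_1-c(v)$ is strictly concave in $v\in U_1$. Its maximizer $v(\nu,\bar x_1)$ is interior, is $C^1$ by the implicit function theorem, and satisfies

$$c'(v)=-\frac{\bar y-\nu\bar x_1}{(1-\nu v)^2}=-\frac{y}{1-\nu v}. \tag{10}$$

In particular, $v(0,\bar x_1)=\ell$. Let $\mu=v/(1-\nu v)$. Differentiating (10) at $(0,\ell\bar y)$ gives

$$\frac{\partial v}{\partial\nu}=\frac{\ell c'(\ell)}{c''(\ell)}<0,\qquad\frac{\partial\mu}{\partial\nu}=\frac{\ell\,[c'(\ell)+\ell c''(\ell)]}{c''(\ell)}<0. \tag{11}$$

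Fix $\delta\in(0,\ell\bar y)$ so small that both derivatives stay negative for $|\bar x_1-\ell\bar y|\le\delta$ and all small $\nu$.

Let $S(\nu,\bar x_1)$ be the maximal payoff. The envelope theorem gives $\partial_\nu S=\pm\ell\delta$ at $(0,\ell\bar y\pm\delta)$. For each small $\kappa$, the intermediate value theorem then yields $\bar x_1\in[\ell\bar y-\delta,\ell\bar y+\delta]$ with

$$S(\nu_0,\bar x_1)=S(\nu_1,\bar x_1).$$

For fixed $v$, the equilibrium payoff is monotone in $\nu$. The common value is therefore $\rho_{\rm st}$.

For $k=0,1$, denote the corresponding values of $(v,\mu,x_1,y)$ by $(v_k,\mu_k,z_k,y_k)$. By (11), $v_0>v_1$ and $\mu_0>\mu_1$. Neither steady state can be improved by changing $\nu$, so $z_0\le0\le z_1$. If $z_1$ were zero, the control $(v_1,\nu_0)$ would also earn $\rho_{\rm st}$, contrary to the uniqueness of $v_0$. Thus $z_1>0$. Since $y_k=\bar y-\nu_kz_k$, we conclude that $y_0>y_1$.

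**Step 2: Alternating between them.** Put $\Lambda_k=1/(1-\nu_kv_k)$. While the controls equal $(v_k,\nu_k)$, equations (9) give the exact identity

$$F-\rho_{\rm st}=x_1-z_k=\mu_k\dot y-\tau\Lambda_k\dot x_1.$$

Use the two controls alternately, each for a time $P$. As $P\to\infty$, the switching points of the periodic response tend to the two steady states. The integral of $F-\rho_{\rm st}$ over a period therefore tends to

$$(\mu_0-\mu_1)(y_0-y_1)-\tau(\Lambda_0-\Lambda_1)(z_0-z_1).$$

The first product is positive, and none of the bracketed quantities depends on $\tau$. Choosing $\tau$ small and then $P$ large proves (a). Both $\rho_{\rm st}$ and the mean payoff of this fixed periodic control depend continuously on the parameters, so (a) persists.

**Step 3: The optimist's response.** On any cycle, (9) gives

$$\max|x_1|\le\bar x_1+M_1\max|y|,\qquad\max|y-\bar y|\le\nu_1\max|x_1|.$$

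Thus $y=\bar y+O(\kappa)$. By (7), $r_1p_1=1+O(\kappa)$ for every subgradient $p$ of $W$. Hence $p_1x_2=-r_1p_1y=c'(\ell)+O(\kappa)$. Lemma 2 gives $u_1=\ell+O(\kappa)$ on every optimal cycle, which proves (b).

**Step 4: The optimist's sign.** Suppose that $x_1$ does not take both signs on some optimal cycle. By (4), $\nu x_1=\nu_kx_1$ for one fixed $k$. Put $a=u_1-v_k$, $\xi=x_1-z_k$, and $\zeta=y-y_k$. Then

$$\tau\dot\xi=-\xi-u_1\zeta-y_ka,\qquad\dot\zeta=-\zeta-\nu_k\xi.$$

Let $\|\cdot\|$ denote the root mean square over a period. Multiplying these equations by $\xi$ and $\zeta$, respectively, and averaging gives

$$\|\xi\|\le M_1\|\zeta\|+|y_k|\,\|a\|,\qquad\|\zeta\|\le\nu_k\|\xi\|.$$

So $\|\zeta\|\le O(\kappa)\|a\|$. Averaging the equations themselves gives

$$\langle\xi\rangle=-\Lambda_k\big(y_k\langle a\rangle+\langle a\zeta\rangle\big).$$

Since $c'(v_k)=-\Lambda_ky_k$ by (10), Taylor's theorem yields

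$$\langle F\rangle-\rho_{\rm st}\le-\Lambda_k\langle a\zeta\rangle-\tfrac12\big(\min_{U_1}c''\big)\|a\|^2\le0$$

for small $\kappa$. This contradicts (a) and proves (c). ∎

### 4.3 The criterion

**Theorem 4.** *Fix $\epsilon>0$, a common interval $U_1=U_2=[m,M]$ with $0\le m<M$, and a $C^2$ cost with $c''>0$ on it. The following are equivalent.*

*(i) We have $\rho=\rho_{\rm st}$ for all dispositions, all $\alpha\in[0,1]$, and all rates with $r_1r_2>M^2$.*

*(ii) The function $uc'(u)$ is nondecreasing on $[m,M]$.*

*Proof.* Theorem 2 shows that (ii) implies (i). If (ii) fails, then $c'+uc''<0$ at an interior point, and Theorem 3 shows that (i) fails. ∎

## 5 Results

We now return to the quadratic model, for which $c'+uc''=2u-u_0$. Assumption (3) remains in force.

### 5.1 Example 1: The half-level rule

**Corollary 1.** *In the quadratic model, let $0<u_0\le M_i$ for $i=1,2$.*

*(a) Every process satisfies*

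$$J\le\rho_{\rm st}T+C+C\sum_{i:\,w_i>0}\int_0^T\Big(\frac{u_0}{2}-u_i\Big)^+dt.$$

*(b) On every optimal cycle with a nonconstant state, some spouse with $w_i>0$ has $u_i<u_0/2$ on a set of positive measure.*

*(c) Every optimal cycle has a constant state if $\bar x_1,\bar x_2\ge0$. The same holds if $\epsilon$ is sufficiently small, with the other parameters fixed.*

*Proof.* Restrict each spouse with $w_i>0$ to $[u_0/2,M_i]$. Theorem 2 applies to this restricted problem, whose best steady payoff is at most $\rho_{\rm st}$.

By (5), replacing $u_i$ with $\max(u_i,u_0/2)$ changes $J$ by at most $C\int_0^T(u_0/2-u_i)^+dt$. Lemma 1 for the restricted problem now gives (a). An optimal cycle that obeys the restriction is also optimal for the restricted problem, which gives (b).

If both dispositions are nonnegative, every cycle has $x_1,x_2\ge0$. Lemma 2 and (7) then give $u_i\ge u_0$ on an optimal cycle whenever $w_i>0$. For arbitrary dispositions, they give $u_i\ge u_0-\epsilon|p_ix_j|/w_i$, and $p_ix_j$ is bounded independently of $\epsilon$. In either case, (c) follows from (b). ∎

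### 5.2 Example 2: Any optimist and any pessimist

**Corollary 2.** *In the quadratic model, let $\alpha=1$, $0<u_0\le M_1$, $0<\ell<u_0/2$, and $\eta>0$. For any dispositions $\bar x_1>0>\bar x_2$, there are $r_1,r_2,\epsilon,M_2$ satisfying (3) for which conclusions (a)–(c) of Theorem 3 hold.*

*Proof.* Theorem 3 gives one such pair of dispositions. For $\beta,\sigma>0$, replace $(x_1,x_2,t,u_2)$ by $(\beta x_1,\beta\sigma x_2,t/\sigma,\sigma^2u_2)$. The result is the same model with rates $\sigma r_i$, bound $\sigma^2M_2$, cost parameter $\epsilon/\beta$, and dispositions $(\beta\bar x_1,\beta\sigma\bar x_2)$. The payoff $F$ is multiplied by $\beta$, and $u_1$ and (3) are unchanged. ∎

Taking $\ell$ close to $u_0/2$ shows that the fraction $1/2$ in Corollary 1(b) cannot be lowered. Theorem 3 gives such examples with $M_1=M_2\ge u_0$.

In these marriages, the pessimist is exactly conflict-avoiding. The optimist responds at a nearly constant rate and so appears to be validating. Yet the optimist's mood changes sign in every period.

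### 5.3 Example 3: Equal partners

The cycles above use a nearly or fully altruistic spouse and very different return rates. Neither feature is necessary. In the quadratic model, let

$$r_1=r_2=1,\qquad\alpha=\tfrac12,\qquad\epsilon=1,\qquad u_0=0.3,\qquad M_1=M_2=0.99.$$

To specify the dispositions exactly, put

$$u^*=(0.01,\,0.98),\qquad\lambda=\frac{(1.98,\,1.01)}{0.9902},\qquad x^*=\Big(\frac{0.68}{\lambda_2},\,-\frac{0.29}{\lambda_1}\Big),$$

and let $\bar x_i=x_i^*-u_i^*x_j^*$. This gives $\bar x_1\approx0.6681$ and $\bar x_2\approx-0.7984$.

**Theorem 5.** *For this couple, and for all sufficiently close parameter values, $\rho>\rho_{\rm st}$.*

*Proof.* The pair $(x^*,u^*)$ is a steady state; let $F^*$ be its payoff. By construction, $\lambda_i=1+u_j^*\lambda_j$ and $\lambda_ix_j^*=u_i^*-u_0$. With $a=u-u^*$ and $\xi=x-x^*$, expansion gives

$$2(F-F^*)+\lambda\cdot f=\lambda_1a_1\xi_2+\lambda_2a_2\xi_1-\tfrac12(a_1^2+a_2^2). \tag{12}$$

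Put $g_1=\lambda_1x_1^*\approx1.33307$, $g_2=-\lambda_2x_2^*\approx0.14793$, and $E=g_1-g_2$. Then $0<2E<2.371$ and $E^2<1.405$.

**Step 1: This is the best steady state.** Since $\bar x_2+0.99\,\bar x_1<0$, every steady state has $x_2<0$. The derivative of $x_1+x_2$ with respect to $u_1$ is $(1+u_2)x_2/(1-u_1u_2)$, which is negative. A best steady state thus has $u_1\le0.3$.

At a steady state, $(1-u_1u_2)\xi_i=a_ix_j^*+u_ia_jx_i^*$. Substituting into (12) gives

$$4(1-u_1u_2)(F^*-F)=Q_1a_1^2+Q_2a_2^2-2Ea_1a_2, \tag{13}$$

where

$$Q_1=1+u_2(0.58-u_1),\qquad Q_2=1-u_1(u_2+1.36).$$

Both $Q_i$ are positive for $u_1\le0.3$, so (13) is nonnegative when $a_1a_2\le0$. The constraints give $a_1\ge-0.01$ and $a_2\le0.01$. The remaining cases are as follows.

| Case | Bounds | Consequence |
|---|---|---|
| $a_1\ge0.02,\ a_2>0$ | $Q_1\ge1.27,\ a_1\ge2a_2$ | $Q_1a_1^2>2Ea_1a_2$ |
| $0<a_1<0.02,\ a_2>0$ | $Q_1\ge1.53,\ Q_2\ge0.92$ | $Q_1Q_2>E^2$ |
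| $a_1<0,\ a_2\le-0.03$ | $Q_2\ge0.97,\ a_2\le3a_1$ | $Q_2a_2^2>2Ea_1a_2$ |
| $a_1<0,\ -0.03<a_2<0$ | $Q_1\ge1.54,\ Q_2\ge0.97$ | $Q_1Q_2>E^2$ |

In every case (13) is nonnegative. Hence $\rho_{\rm st}=F^*$.

**Step 2: An oscillation does better.** We use the frequency test of [3]. Let $a(t)=\delta\operatorname{Re}(be^{0.6\,\mathrm it})$ with $b\in\mathbb C^2$. This control is admissible for small $\delta$ because $u^*$ is interior.

Put $\chi=1+0.6\,\mathrm i$ and $D=\chi^2-0.0098$. The periodic response is $\xi=\delta\operatorname{Re}(\hat\xi e^{0.6\,\mathrm it})+O(\delta^2)$, where

$$\hat\xi_i=\frac{\chi x_j^*b_i+u_i^*x_i^*b_j}{D}.$$

Since $\langle f\rangle=0$, averaging (12) gives

$$\langle F\rangle-F^*=-\frac{\delta^2}{8}\Big[\pi_1|b_1|^2+\pi_2|b_2|^2-2\operatorname{Re}(\pi_{12}\bar b_1b_2)\Big]+O(\delta^3),$$

with

$$\begin{aligned}
\pi_1&=1+0.5684\operatorname{Re}(1/D)\approx1.19498,\\
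\pi_2&=1-0.0136\operatorname{Re}(1/D)\approx0.99533,\\
\pi_{12}&=g_1\,\chi/D-g_2\,\overline{\chi/D}\approx0.87101-0.66255\,\mathrm i.
\end{aligned}$$

Thus $|\pi_{12}|^2>1.197>1.190>\pi_1\pi_2$, and the bracket is negative for some $b$. For small $\delta$, the resulting cycle earns more than $\rho_{\rm st}$. This strict inequality persists by continuity. ∎

## 6 Discussion

Our aim was to decide when an optimal marriage settles down. Equation (8) explains the answer. For the quadratic cost and an interior response, with the adjoint variable held fixed, the influence that a spouse receives changes with the partner's mood at the rate $2u-u_0$.

Above half of the natural level, a better mood in one spouse is therefore good for the other. Below that level, a small improvement in a negative partner makes the withdrawn spouse open up by so much that more negativity gets through. If the other spouse remains engaged, the two effective responses have opposite signs. These are the signs of Strogatz's Romeo and Juliet [16]. Here they arise from optimization, although both actual responses are nonnegative.

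The threshold depends on the cost, which makes the choice of cost a substantive modeling decision. On intervals with $m>0$, the cost $u\log(u/u_0)-u$ has threshold $u_0/e$, while the cost $u/u_0-\log u$ never permits an optimal cycle with a nonconstant state. Like the quadratic cost, both are strictly convex with a minimum at $u_0$.

### 6.1 How far do the results extend?

We have used the stability condition (3) and an undiscounted payoff throughout. Our examples show that the gain from cycling is positive, but not that it is large. We have not shown that optimal cycles are unique or that finite-horizon solutions converge to them.

For the quadratic model, under the assumptions of Corollary 1, two optimists never gain from cycling, while an optimist and a pessimist may gain. Corollary 1 also applies to two pessimists, but we do not know whether a cycle can ever be optimal for them under (3).

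## Appendix A. Proof that an optimal cycle exists

The use of $W$ and tight processes follows Aubry–Mather theory [12, 15].

Let $\mathcal T$ be the set of state paths of tight processes that lie in $K$. This set is invariant under time shifts, and it is compact under locally uniform convergence. Indeed, the paths are uniformly Lipschitz and the controls have weak-star convergent subsequences. Equation (1) and rule (4) pass to the limit. Since $c$ is convex, the payoff is upper semicontinuous, so equality in (6) also passes to the limit.

The set $\mathcal T$ is nonempty. Take a process on $[0,T]$ with payoff at least $V_T(x(0))-1$, in which any altruist follows (4). The deficit in (6) is nonnegative and additive over intervals. By Lemma 1, its total is at most $C$. Some subinterval of length $\sqrt T$ therefore has deficit $O(T^{-1/2})$. Centering these intervals at zero and taking a limit as above gives a tight process.

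By Lemma 2, the velocity of a path in $\mathcal T$ depends only on its position. This dependence is continuous on the set of visited points, because $G$ is continuous and $\partial W$ is bounded and has a closed graph.

Birkhoff's recurrence theorem gives a path $x\in\mathcal T$ and times $t_n\to\infty$ with $x(t_n+\cdot)\to x$. Suppose that $x$ is injective. After a time shift, $\dot x(0)\ne0$. Take a short segment through $x(0)$ perpendicular to $\dot x(0)$. By continuity of the velocity, the path crosses this segment only transversally and in one direction.

The Jordan curve theorem, used as in the proof of the Poincaré–Bendixson theorem, now shows that the successive crossings for $t\ge0$ move strictly monotonically along the segment, away from $x(0)$. Recurrence, however, gives crossings that tend to $x(0)$. This is a contradiction.

Hence $x(s)=x(t)$ for some $s<t$. By tightness, the mean of $F$ over $[s,t]$ is $\rho$. Repeating this piece periodically gives an optimal cycle. ∎

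## Appendix B. Proof that $V_T$ is supermodular

We assume the hypothesis of Theorem 2. A function $g$ on a lattice is *supermodular* if

$$g(z\vee z')+g(z\wedge z')\ge g(z)+g(z').$$

Propagating this property through a dynamic program is a method of Topkis [17] and Amir [1]. Here we need two descriptions of the control. The responses $u_i$ give convexity, and the influences $I_i=u_ix_j$ then give supermodularity.

### B.1 The cost in terms of influences

On $\mathcal D_i=\{(I,y):I\in yU_i\}$, define

$$\Gamma_i(I,y)=\max\{-w_ic(v)/\epsilon:\ v\in U_i,\ vy=I\}.$$

We claim that $\mathcal D_i$ is a sublattice of $\mathbb R^2$ and that $\Gamma_i$ is supermodular on it.

Only incomparable pairs need checking, so let $(I,y),(I',y')\in\mathcal D_i$ with $y<y'$ and $I>I'$. If $y\le0\le y'$, then $I\le0\le I'$, which is impossible. Thus $y$ and $y'$ are nonzero and have the same sign.

Put $v=I/y$ and $v'=I'/y'$. The meet and the join have ratios $\tilde v=I'/y$ and $\tilde v'=I/y'$. For either sign of $y$, both new ratios lie between $v$ and $v'$, and

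$$\tilde v\tilde v'=vv'.$$

In particular, $\mathcal D_i$ is a sublattice. If $w_i=0$, there is nothing more to prove.

Let $w_i>0$. If $vv'>0$, the logarithms of the new ratios have the same sum as the old ones and lie between them. Since $c(e^s)$ is convex in $s$,

$$c(\tilde v)+c(\tilde v')\le c(v)+c(v').$$

If $vv'=0$, then one new ratio is also zero. In this case $0\in U_i$, so $uc'(u)\ge0$ and $c$ is nondecreasing on $U_i$. The same inequality follows, and the claim is proved.

### B.2 Induction

Let $h=T/N$, with $N$ so large that $hr_i\le1$ for both spouses. Set $V^0=0$ and

$$V^{n+1}(x)=\max_{u\in U_1\times U_2}\big[hF(x,u)+V^n(x+hf(x,u))\big].$$

For fixed $u$, both $F$ and $f$ are affine in $x$. Every $V^n$ is therefore convex.

In terms of influences, the same recursion is

$$V^{n+1}(x)=\max_{I}\Big[h\,w\cdot x+h\sum_i\Gamma_i(I_i,x_j)+V^n(z)\Big],\qquad z_i=(1-hr_i)x_i+hr_i\bar x_i+hI_i.$$

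The maximum is subject to $(I_i,x_j)\in\mathcal D_i$ for $i=1,2$. These constraints define a sublattice of $\mathbb R^4$.

Suppose that $V^n$ is supermodular. Then $V^n(z)$ has increasing differences in each pair of the variables $x_1,I_1,x_2,I_2$. For the pairs $(x_i,I_i)$, this follows from convexity. For the other pairs, it follows from supermodularity. The whole bracket is thus supermodular on the sublattice.

If $I$ and $I'$ are maximizers at $x$ and $x'$, then $I\vee I'$ and $I\wedge I'$ are feasible at $x\vee x'$ and $x\wedge x'$. Hence $V^{n+1}$ is supermodular.

Finally, $V^N\to V_T$ pointwise as $N\to\infty$. Indeed, Gronwall's inequality shows that the Euler payoff and the exact payoff differ by $O(h)$, uniformly over controls that are constant on each step. The step averages of any control converge to it in $L^1$. Thus $V_T$ is a pointwise limit of supermodular functions and is supermodular. ∎
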